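\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered,algosection]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}

\title{Matrix multiplication over prime fields\\ with a fractional number of words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiword algorithm of Berthomieu, Graillat, Lesnoff and Mary computes $AB\bmod p$ by cutting each coefficient into a whole number of words. Its flop count therefore doubles as soon as the prime $p$ is slightly too large for a single word. We ask whether the number of words has to be an integer, and show that it does not: coefficients that are neighbours along the inner dimension can share their words. Suppose that every product of two words must be at most $H$ in magnitude, and that $p=H^\theta$ with $\theta\ge1/2$ bounded. We show that the equivalent of $4\theta-1+o(1)$ exact matrix products suffices as $H\to\infty$. We prove that this is optimal among schemes that encode groups of coefficients by arbitrary fixed maps, multiply exactly, and recover each coefficient of the result from the corresponding coefficients of the products, for every inner dimension. If the scheme only has to work for one inner dimension of at least two groups, which admits Chinese remaindering, then asymptotically at most one more product can be saved. Two of our schemes have small explicit constants. In double precision, with at least 500 terms accumulated between reductions, they handle all primes of 24, 26, 29 and 33 bits at the cost of $10/9$, $4/3$, $5/3$ and $2$ products. For the largest primes of these sizes, exact schemes that encode coefficients one at a time need 2, 2, 2 and 3 products. These are operation counts; we report no timings.
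\end{abstract}

\noindent\textbf{Key words.} modular matrix multiplication, multiword decomposition, floating-point arithmetic, Toom--Cook multiplication, lattices, lower bounds

\section{Introduction}

We consider the computation of
\begin{equation}\label{eq:goal}
C=AB\bmod p,\qquad A\in\F_p^{m\times k},\quad B\in\F_p^{k\times n},
\end{equation}
for a prime $p$, by means of exact products of matrices with small integer coefficients. This is how computer algebra libraries make use of numerical BLAS~\cite{DGP}. With a $t$-bit significand, a sum of $\lambda$ integer terms is exact if each term is at most $H=2^t/\lambda$ in magnitude. One matrix product thus suffices for $p$ up to about $H^{1/2}$.

For larger primes, Berthomieu, Graillat, Lesnoff and Mary~\cite{BGLM} cut the coefficients of $A$ into $u$ words and those of $B$ into $v$ words. This takes $uv$ products and requires $p^{1/u+1/v}\lesssim H$. The cost is a step function of the size of $p$, and the steps are high. In their double precision benchmarks, the best variant uses one product at 22 bits, two at 24 bits, and three or four at 33 bits. At 24 bits, the second product serves only to gain one or two bits.

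In this article, we ask whether $u$ and $v$ have to be integers, and what \eqref{eq:goal} costs if they do not. The idea is to encode a group of $d$ coefficients at once. In the simplest case we write
\begin{equation}\label{eq:overlap}
a_j\equiv w_j-\beta w_{j-1}\pmod p,\qquad j=1,\dots,d,
\end{equation}
so that the low word of each coefficient is the high word of the next. This uses $u=1+1/d$ words per coefficient, and the words can be chosen of size $p^{1/u}$. When Karatsuba's identity is applied to two such groups, most of its terms cancel and only $d+2$ products remain. Each product has inner dimension $k/d$, so together they cost as much as $2u-1$ ordinary ones.

We extend this to every rational $u\ge1$ and prove a matching lower bound. The schemes in the following statement are those of Definition~\ref{def:scheme}. They apply arbitrary fixed maps to groups of any size, multiply exactly, and reconstruct each coefficient of $C$ in any way from the corresponding coefficients of the products. Their \emph{height} bounds the product of two words, and their \emph{cost} is counted in $m\times k\times n$ products.

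\begin{theorem}\label{thm:main}
Let $p$ be prime, $H\ge2$ and $\theta=\log p/\log H$.
\begin{enumerate}
\item[(i)] Fix $\Theta\ge1/2$. If $H$ is large enough in terms of $\Theta$ and $1/2\le\theta\le\Theta$, there is a scheme of height at most $H$, valid for every inner dimension, whose cost is at most
\[
4\theta-1+O_\Theta\Big(\sqrt{\log\log H/\log H}\Big).
\]
\item[(ii)] Every scheme of height at most $H$ that is valid for every inner dimension has cost at least $4\log p/\log(9H)-1$.
\item[(iii)] Every scheme of height at most $H$ that is valid for some inner dimension of at least two groups has cost at least $4\log p/\log(9H)-2$.
\end{enumerate}
\end{theorem}

For instance, the cost of two products is enough for $p\approx H^{3/4}$. The algorithm of~\cite{BGLM} reaches $p\approx H^{2/3}$ at that cost, and no exact scheme that encodes coefficients separately goes further. The lower bounds concern exact products, and they do not cover algorithms such as Strassen's that combine different rows of $A$.

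Section~\ref{s:existing} defines the schemes and determines the limits of entrywise encodings. Section~\ref{s:new} presents the new algorithms and proves part~(i). Section~\ref{s:lower} proves parts (ii) and~(iii). We compare our results with earlier work in Section~\ref{s:compare} and conclude in Section~\ref{s:concl}.

\section{Entrywise algorithms and their limitations}\label{s:existing}

We write $\F_p=\Z/p\Z$, and $a\cdot b$ for the standard bilinear form on $\F_p^d$. For real $z$, we denote by $[z]_p$ the element of $z+p\Z$ in $(-p/2,p/2]$.

\subsection{Schemes based on exact products}

\begin{definition}\label{def:scheme}
A \emph{scheme} with group size $d$ and $s$ products consists of maps $x_i,y_i\colon\F_p^d\to\Z$ for $1\le i\le s$. Its \emph{cost} is $s/d$ and its \emph{height} is $\max_{i,a,b}|x_i(a)y_i(b)|$. It is \emph{valid for $\ell$ groups} if $\sum_{l=1}^{\ell}a^{(l)}\cdot b^{(l)}$ is determined by the $s$ integers
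\[
\sum_{l=1}^{\ell}x_i(a^{(l)})\,y_i(b^{(l)}),\qquad 1\le i\le s.
\]
It is \emph{entrywise} if $d=1$. It is \emph{linear} if there are weights $\gamma_i\in\F_p$ such that $a\cdot b=\sum_i\gamma_ix_i(a)y_i(b)$ for all $a$ and $b$.
\end{definition}

To use a scheme, pad $k$ to a multiple $\ell d$ of $d$, and cut the rows of $A$ and the columns of $B$ into $\ell$ groups. Applying $x_i$ and $y_i$ to every group gives matrices $X_i\in\Z^{m\times\ell}$ and $Y_i\in\Z^{\ell\times n}$. The $s$ products $X_iY_i$ take $2(s/d)mkn$ flops in total. Validity means that each coefficient of $C$ is determined by the corresponding coefficients of these products.

A linear scheme is valid for every $\ell$. A scheme valid for $\ell$ groups is also valid for fewer, by padding with zeros. The $(u,v)$-product of~\cite{BGLM} is entrywise and linear, with $s=uv$; with signed words its height is about $p^{1/u+1/v}/4$. The multimodular method~\cite{DGLS} is entrywise, and is valid as long as the product of its moduli exceeds $\ell(p-1)^2$.

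\subsection{Limits of entrywise schemes}

For $S\subseteq\{1,\dots,s\}$, write $x_S=(x_i)_{i\in S}$ and let $S^c$ be the complement of $S$. Consider maps $x_i,y_i$ on $\F_p^d$ with values in arbitrary sets. We call them \emph{separating} if
\begin{equation}\label{eq:sep}
\big(\text{for all } i,\ x_i(a)=x_i(a')\text{ or }y_i(b)=y_i(b')\big)\ \Longrightarrow\ (a-a')\cdot(b-b')=0 .
\end{equation}
All our lower bounds start from the next lemma.

\begin{lemma}\label{lem:sub}
The maps of a scheme valid for two groups are separating. For any separating maps, let
\[
D_S=\operatorname{span}\{a-a' : x_S(a)=x_S(a')\}\subseteq\F_p^d .
\]
Then $D_S$ decreases as $S$ grows, from $D_\emptyset=\F_p^d$ to $D_{\{1,\dots,s\}}=0$. Moreover, $x_S(a)$ determines $a\bmod D_S$, and $y_{S^c}(b)$ determines $b\bmod D_S^\perp$. In particular, $x_S$ takes at least $p^{d-\dim D_S}$ values and $y_{S^c}$ takes at least $p^{\dim D_S}$ values.
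\end{lemma}

\begin{proof}
Compare the two inputs $((a,b),(a',b'))$ and $((a,b'),(a',b))$. Their $i$th integers differ by $(x_i(a)-x_i(a'))(y_i(b)-y_i(b'))$, and their results differ by $(a-a')\cdot(b-b')$. This proves \eqref{eq:sep}.

Monotonicity, the value of $D_\emptyset$ and the claim on $x_S$ follow from the definition. If $y_{S^c}(b)=y_{S^c}(b')$, then $b-b'$ is orthogonal to every generator of $D_S$ by \eqref{eq:sep}. This is the claim on $y_{S^c}$. When $S^c$ is empty it applies to all $b$ and $b'$, so that $D_S=0$.
\end{proof}

In the lower bounds, we discard any product for which $x_i$ or $y_i$ is identically zero. We put $F_i=\max_a|x_i(a)|$ and number the products so that $1\le F_1\le\dots\le F_s$. If the height is at most $H$, then $F_i\le H$ and $|y_i|\le H/F_i$.

\begin{proposition}\label{prop:entry}
Suppose that an entrywise scheme with $s$ products and height at most $H$ is valid for two groups. Then
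\[
4H\ge(p^{1/u}-1)(p^{1/v}-1)
\]
for some positive integers $u$ and $v$ with $u+v=s+1$.
\end{proposition}

\begin{proof}
Let $u$ be least such that $D_{\{1,\dots,u\}}=0$, and let $v=s+1-u$. By Lemma~\ref{lem:sub}, both $(x_1,\dots,x_u)$ and $(y_u,\dots,y_s)$ take at least $p$ values. Hence $(2F_u+1)^u\ge p$ and $(2H/F_u+1)^v\ge p$. It remains to multiply the resulting bounds on $2F_u$ and $2H/F_u$.
\end{proof}

Thus one, two and three entrywise products stop at $p\approx H^{1/2}$, $H^{2/3}$ and $H$. These limits are reached by the single word product, the $(1,2)$-product and Karatsuba's identity, respectively. To pass them with exact products, we must take $d>1$.

\section{New algorithms with a fractional number of words}\label{s:new}

\subsection{Decomposition into overlapping words}

Once $w_0$ is chosen, \eqref{eq:overlap} determines all the other words modulo $p$. We need a choice that makes all of them small. The recurrence expands by a factor $\beta$, so it contracts when run backwards over the reals. Algorithm~\ref{alg:dec} runs it backwards, rounds once, and runs it forwards.

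\begin{algorithm}[h]
\caption{Decomposition of $d$ residues into $d+1$ words}\label{alg:dec}
\DontPrintSemicolon
\KwIn{Integers $a_1,\dots,a_d$ and an integer radix $\beta$ with $2\le\beta<p$.}
\KwOut{Integers $w_0,\dots,w_d$ satisfying \eqref{eq:overlap}.}
$q_d=0$\;
\lFor{$j=d$ \textnormal{down to} $1$}{$q_{j-1}=[q_j-a_j]_p/\beta$}
$w_0=$ an integer nearest to $q_0$\;
\lFor{$j=1$ \KwTo $d$}{$w_j=[\beta w_{j-1}+a_j]_p$}
\end{algorithm}

\begin{proposition}\label{prop:dec}
In exact arithmetic, Algorithm~\ref{alg:dec} returns integers that satisfy \eqref{eq:overlap} and
\begin{equation}\label{eq:W}
|w_j|\le W:=\tfrac12\max\big(p/\beta+\beta^{d-1},\ \beta^d\big),\qquad 0\le j\le d.
\end{equation}
\end{proposition}

\begin{proof}
The last line gives \eqref{eq:overlap}. Let $\delta=w_0-q_0$, so that $|\delta|\le1/2$. We have $\beta q_{j-1}+a_j\in q_j+p\Z$, and $\beta$ is an integer. By induction on $j$, it follows that
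\[
w_j\in q_j+\beta^j\delta+p\Z .
\]
For $j\ge1$, the word $w_j$ has least magnitude in this class. Hence $|w_j|\le|q_j|+\beta^j/2$, which also holds for $j=0$. Finally, $|q_j|\le p/(2\beta)$ for $j<d$, and $q_d=0$.
\end{proof}

For fixed $d$ and $\beta=\lfloor p^{1/(d+1)}\rfloor$, we get $W=(\frac12+o(1))p^{d/(d+1)}$ as $p\to\infty$. This is asymptotically the least possible, since the $(2W+1)^{d+1}$ tuples of words must represent $p^d$ groups. The denominators of the $q_j$ divide $\beta^d$, so the algorithm takes $O(1)$ operations per coefficient on integers of magnitude $O(p\beta^d)$.

\subsection{Matrix multiplication with overlapping words}

We can decompose either one operand or both.

\begin{proposition}\label{prop:explicit}
Let $d\ge1$ and $2\le\beta<p$, and let $W$ be as in \eqref{eq:W}. There are two linear schemes with group size $d$:
\begin{itemize}
\item a \emph{one-sided} scheme with $d+1$ products and height at most $pW/2$;
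\item a \emph{two-sided} scheme with $d+2$ products and height at most $4W^2$.
\end{itemize}
\end{proposition}

\begin{proof}
For the first scheme, decompose $b$ into words $w'_0,\dots,w'_d$ and put $a_0=a_{d+1}=0$. Summation by parts gives
\begin{equation}\label{eq:one}
a\cdot b\equiv\sum_{j=0}^d\,[a_j-\beta a_{j+1}]_p\;w'_j\pmod p .
\end{equation}
For the second, decompose $a$ into words $w_j$, and decompose $(\beta^{j-d}b_j\bmod p)_{j=1}^d$ into words $w'_j$. Karatsuba's identity can be written
\[
(w_j-\beta w_{j-1})(w'_j-\beta w'_{j-1})
=(1-\beta)(w_jw'_j-\beta w_{j-1}w'_{j-1})+\beta(w_j-w_{j-1})(w'_j-w'_{j-1}).
\]
Multiply it by $\beta^{d-j}$ and sum over $j$. The first terms on the right telescope, leaving
\begin{equation}\label{eq:two}
a\cdot b\equiv(1-\beta)\big(w_dw'_d-\beta^dw_0w'_0\big)
+\sum_{j=1}^d\beta^{d-j+1}(w_j-w_{j-1})(w'_j-w'_{j-1})\pmod p .
\end{equation}
Both bounds on the height follow from Proposition~\ref{prop:dec}.
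\end{proof}

For example, take $p=101$, $d=2$, $\beta=5$, $a=(37,80)$ and $b=(58,13)$. The two-sided scheme gives $w=(-7,2,-11)$ and $w'=(9,-4,-7)$. The right-hand side of \eqref{eq:two} is $-9338$, and $a\cdot b=3186$. Both are congruent to 55.

Algorithm~\ref{alg:mul} evaluates any linear scheme. As in~\cite{BGLM}, the weights are applied by rescaling the accumulator. The products use the delayed reduction of~\cite{DGP}. In \eqref{eq:one} all weights are 1, so the algorithm reduces to a single block product of inner dimension $(1+1/d)k$.

\begin{algorithm}[h]
\caption{Matrix product from a linear scheme}\label{alg:mul}
\DontPrintSemicolon
\KwIn{$A$, $B$, a linear scheme with nonzero weights $\gamma_1,\dots,\gamma_s$, and a block size $\lambda$.}
\KwOut{$C=AB\bmod p$.}
Form $X_1,\dots,X_s$ and $Y_1,\dots,Y_s$; set $C=0$ and $\gamma_{s+1}=1$\;
\For{$i=1$ \KwTo $s$}{
  \ForEach{\textnormal{block $X$ of at most $\lambda$ columns of $X_i$, with the matching rows $Y$ of $Y_i$}}{
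    $C=C+XY$\tcp*{classical floating-point product}
    $C=C\bmod p$\;
  }
  $C=\gamma_i\gamma_{i+1}^{-1}C\bmod p$\;
}
\end{algorithm}

\begin{proposition}\label{prop:mul}
Assume that the encodings, reductions and modular scalings are performed exactly. For a scheme of height at most $H$, Algorithm~\ref{alg:mul} is correct with a $t$-bit significand if
\begin{equation}\label{eq:lambda}
\lambda H+p-1\le2^t .
\end{equation}
\end{proposition}

\begin{proof}
In any order of summation, every partial sum in $C+XY$ is an integer of magnitude at most $\lambda H+p-1$. It is therefore computed exactly. By induction, $\gamma_{i+1}C\equiv\sum_{j\le i}\gamma_jX_jY_j$ after iteration $i$. For $i=s$ this gives $C\equiv AB$.
\end{proof}

Exact floating-point routines for the reductions and scalings are given in~\cite{HLQ,BGLM}.

\subsection{Any rational number of words}

The usual decomposition in radix $\beta$ represents one residue as the value at $\beta$ of a polynomial with small coefficients. We now represent $d$ residues as the first $d$ Taylor coefficients at $\beta$, modulo $p$, of a polynomial with $e$ small coefficients.

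We use Banaszczyk's transference theorem~\cite{Ban} in the following form. Let $\Lambda\subset\mathbb R^e$ be a lattice of full rank, and suppose that every nonzero vector of its dual has Euclidean norm at least $\rho$. Then $\Lambda$ contains $e$ linearly independent vectors of norm at most $e/\rho$.

\begin{lemma}\label{lem:taylor}
Let $e\ge d\ge1$, $\beta=\lceil p^{1/e}\rceil$ and $Q=(T-\beta)^d$. Every class of $\Z[T]$ modulo $(p,Q)$ contains a polynomial of degree less than $e$ whose coefficients have magnitude at most $\frac12e^23^ep^{d/e}$.
\end{lemma}

\begin{proof}
Identify polynomials of degree less than $e$ with their coefficient vectors. Let $\Lambda$ be the lattice generated by $p\Z^e$ and by the $T^iQ$ with $0\le i<e-d$. Its dual consists of the vectors $\sigma/p$, where $\sigma=(\sigma_0,\dots,\sigma_{e-1})\in\Z^e$ and $p$ divides every $\langle\sigma,T^iQ\rangle$. We claim that every nonzero such $\sigma$ satisfies
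\begin{equation}\label{eq:dual}
\|\sigma\|_\infty\ge3^{-e}p^{1-d/e}.
\end{equation}

Suppose not. Since $\beta+1\le3p^{1/e}$, we have $|\langle\sigma,T^iQ\rangle|\le\|\sigma\|_\infty(\beta+1)^d<p$, so all these integers vanish. Thus $\sigma$ satisfies the linear recurrence with characteristic polynomial $Q$. Consequently $\sigma_i=P(i)\beta^i$ for $0\le i<e$, for some nonzero $P\in\mathbb Q[T]$ of degree less than $d$.

Let $j$ be least such that $\sigma_j\ne0$. Then $P$ vanishes at $0,\dots,j-1$, so $j<d$ and $P=\binom TjP_1$ with $\deg P_1<d-j$. As $\sigma_j$ is a nonzero integer, $|P_1(j)|\ge\beta^{-j}$. At the $d-j$ integers $i$ with $e-d+j\le i<e$, we have
\[
|P_1(i)|\le|P(i)|\le\eta:=\|\sigma\|_\infty\,\beta^{-(e-d+j)} .
\]
For $l<d-j$, the $l$th backward difference of $P_1$ at $e-1$ involves only these values, and so has magnitude at most $2^l\eta$. Newton's formula gives
\[
\beta^{-j}\le|P_1(j)|\le\sum_{l<d-j}\binom{e-1-j}{l}2^l\eta\le3^{e-1}\eta .
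\]
Hence $\|\sigma\|_\infty\ge3^{1-e}\beta^{e-d}\ge3^{1-e}p^{1-d/e}$, a contradiction. This proves \eqref{eq:dual}.

By transference, $\Lambda$ contains $e$ independent vectors of norm at most $e3^ep^{d/e}$. Take a representative of degree less than $d$ of the given class, and express it in these vectors. Subtracting the nearest integer from each coordinate preserves the class and leaves a vector of norm at most $\frac e2\cdot e3^ep^{d/e}$.
\end{proof}

The $e$ short vectors depend only on $p$, $d$ and $e$. Once they are known, a group is decomposed with $O(e^2)$ arithmetic and rounding operations.

\begin{proposition}\label{prop:general}
Let $e\ge d\ge1$ and $u=e/d$, and let $p\ge2e$ be prime. There is a linear scheme with group size $d$, cost $2u-1$ and height at most $(7e)^{2e}p^{2/u}$.
\end{proposition}

\begin{proof}
Let $s=2e-d$, and take $\beta$ and $Q$ as in Lemma~\ref{lem:taylor}. The integers $0,\dots,s$ are distinct modulo $p$, so we can choose $s$ of them, $z_1,\dots,z_s$, that are not congruent to $\beta$. Put $G=\prod_i(T-z_i)$. Given $a$ and $b$, use Lemma~\ref{lem:taylor} to choose small polynomials $f$ and $g$ of degree less than $e$ such that
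\[
f\equiv\sum_{j=1}^da_j(T-\beta)^{j-1},\qquad
g\equiv G\sum_{j=1}^db_j(T-\beta)^{d-j}\pmod{(p,Q)} .
\]
Define $x_i(a)=f(z_i)$ and $y_i(b)=g(z_i)$.

Consider the rational function $fg/(GQ)$ over $\F_p$. Its degree is at most $2e-2-s-d=-2$, so its residues at the finite poles sum to zero. The residue at $\beta$ is the coefficient of $(T-\beta)^{d-1}$ in the expansion of $fg/G$, which is $a\cdot b$. Therefore
\[
a\cdot b=-\sum_{i=1}^s\frac{x_i(a)\,y_i(b)}{G'(z_i)\,Q(z_i)}\quad\text{in }\F_p .
\]
The scheme is thus linear, with cost $s/d=2u-1$. Finally, $\sum_{l<e}z_i^l\le(s+1)^{e-1}\le(2e)^{e-1}$. Hence $|x_i|$ and $|y_i|$ are at most $\frac e4(6e)^ep^{1/u}\le(7e)^ep^{1/u}$.
\end{proof}

\begin{corollary}
Part (i) of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
Let $L=\log_2H$, $e=\lfloor\sqrt{L/\log_2L}\rfloor$ and $d=\lfloor(e-2)/(2\theta)\rfloor$. For large $H$ we have $1\le d\le e$, $7e\le L$ and $p\ge2e$. The binary logarithm of the height in Proposition~\ref{prop:general} is then at most
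\[
2e\log_2(7e)+2\theta Ld/e\le 2L/e+L(1-2/e)=L .
\]
The cost is $2e/d-1\le4\theta e/(e-2-2\theta)-1=4\theta-1+O_\Theta(1/e)$.
\end{proof}

\subsection{Cost of the algorithms}

Table~\ref{tab:exp} gives the size of prime that can be reached for a given cost, up to constant factors. At odd integer costs, Proposition~\ref{prop:general} gives the same exponent as Toom--Cook multiplication~\cite{BZ}. At every other rational cost above 1, its exponent exceeds the entrywise limit of Proposition~\ref{prop:entry}.

\begin{table}[h]
\centering
\caption{Exponent $\theta$ such that primes $p\approx H^\theta$ can be handled within a given cost.}\label{tab:exp}
\begin{tabular}{lcccccc}
\toprule
Cost & $1$ & $3/2$ & $2$ & $5/2$ & $3$ & $4$\\
\midrule
$(u,v)$-products of \cite{BGLM} & $1/2$ & $1/2$ & $2/3$ & $2/3$ & $3/4$ & $1$\\
Any entrywise scheme, at most & $1/2$ & $1/2$ & $2/3$ & $2/3$ & $1$ & $6/5$\\
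Proposition~\ref{prop:general} & $1/2$ & $5/8$ & $3/4$ & $7/8$ & $1$ & $5/4$\\
\bottomrule
\end{tabular}
\end{table}

The constant in Proposition~\ref{prop:general} is too large to be useful when $t=53$. There we use Proposition~\ref{prop:explicit} instead. Table~\ref{tab:double} lists parameters that allow $\lambda\ge500$, close to the reference value 512 used in~\cite{BGLM}. The block sizes come from \eqref{eq:W} and \eqref{eq:lambda} with $p$ replaced by the next power of two, so they hold for every prime of the stated bitsize.

\begin{table}[h]
\centering
\caption{Costs and guaranteed block sizes for $t=53$. The last row is the least cost of an entrywise scheme of height at most $2^{53}/500$, for the largest prime of each bitsize.}\label{tab:double}
\begin{tabular}{lcccccccccc}
\toprule
& \multicolumn{4}{c}{One-sided} & \multicolumn{6}{c}{Two-sided}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-11}
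Bitsize of $p$ & 24 & 25 & 26 & 27 & 28 & 29 & 30 & 31 & 32 & 33\\
\midrule
$d$ & 9 & 5 & 3 & 2 & 3 & 3 & 2 & 2 & 2 & 2\\
$\beta$ & 5 & 18 & 90 & 512 & 128 & 152 & 1024 & 1290 & 1625 & 2048\\
$\lambda$ & 573 & 545 & 712 & 1022 & 2016 & 712 & 8176 & 3245 & 1287 & 511\\
Cost & $10/9$ & $6/5$ & $4/3$ & $3/2$ & $5/3$ & $5/3$ & 2 & 2 & 2 & 2\\
\midrule
Entrywise cost & 2 & 2 & 2 & 2 & 2 & 2 & 2 & 3 & 3 & 3\\
\bottomrule
\end{tabular}
\end{table}

We add three comments.
\begin{itemize}
\item The last row follows from Proposition~\ref{prop:entry}. With $H=2^{53}/500$, one product requires $p<2^{23.1}$ and two products require $p<2^{30.7}$. The listed values are attained by the $(1,2)$- and $(1,3)$-products with signed words.
\item Algorithm~\ref{alg:mul} performs $smn(\lceil k/(d\lambda)\rceil+1)$ reductions and scalings. When $k\gg d\lambda$, these also scale with the cost $s/d$. For the two explicit schemes, the encodings take $O(mk+kn)$ operations.
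\item Both operands are re-encoded, and the products have no common factor that could be used for concatenation. When $n$ is small, the concatenated $(1,v)$-products of~\cite{BGLM} may therefore remain faster despite their higher flop count.
\end{itemize}

\section{Lower bounds}\label{s:lower}

Consider a scheme of height at most $H$, normalized as in Section~\ref{s:existing}. Put
\[
h=\log_p(9H),\qquad\mu_i=\log_p(3F_i),\qquad\nu_i=\log_p(3H/F_i).
\]
Then $x_i$ takes at most $p^{\mu_i}$ values and $y_i$ takes at most $p^{\nu_i}$ values. The numbers $\mu_i$ and $\nu_i$ are positive, $\mu_i+\nu_i=h$, and $\nu_1\ge\dots\ge\nu_s$. The split between $\mu_i$ and $\nu_i$ may differ from one product to the next.

\subsection{Schemes valid for every inner dimension}

We first show that the reconstruction must be additive. A rank argument then bounds the number of products in which both words carry new information.

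\begin{proposition}\label{prop:lower1}
If the scheme is valid for every number of groups, then $s/d\ge4/h-1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sub} gives $\sum_i\mu_i\ge d$ and $\sum_i\nu_i\ge d$, so $s/d\ge2/h$. This is enough if $h\ge2$. We may therefore assume that $9H<p^2$.

\emph{Additivity.} Let $\omega(a,b)=\big((x_i(a)y_i(b))_i,\ a\cdot b\big)\in\Z^s\times\F_p$, and let $\Gamma$ be the group generated by the differences of values of $\omega$. Each element of $\Gamma$ is the difference of two sums of equally many values of $\omega$. By validity, its second component vanishes whenever its first does. So $\Gamma$ is the graph of a homomorphism from a subgroup of $\Z^s$ to $\F_p\cong p^{-1}\Z/\Z$.

The group $\Z[1/p]/\Z$ is divisible, so this extends to a homomorphism $\Z^s\to\Z[1/p]/\Z$. Let $\gamma_i$ be the image of the $i$th unit vector. Since $\omega(a,b)-\omega(a',b)-\omega(a,b')+\omega(a',b')\in\Gamma$, we obtain
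\begin{equation}\label{eq:add}
\frac{(a-a')\cdot(b-b')}{p}=\sum_{i=1}^s\gamma_i\,\big(x_i(a)-x_i(a')\big)\big(y_i(b)-y_i(b')\big)\quad\text{in }\Z[1/p]/\Z .
\end{equation}
Let $\bar x_i$ and $\bar y_i$ be the reductions of $x_i$ and $y_i$ modulo the order of $\gamma_i$, which is a power of $p$. The $i$th term of \eqref{eq:add} vanishes if and only if $\bar x_i(a)=\bar x_i(a')$ or $\bar y_i(b)=\bar y_i(b')$. This is clear when the order is $1$ or $p$. For larger orders, it holds because the product of the two differences has magnitude at most $4H<p^2$. In particular, the maps $\bar x_i,\bar y_i$ are separating.

\emph{Rank.} Let $I$ be the set of indices $i$ for which $\bar x_i$ is not a function of $\bar x_1,\dots,\bar x_{i-1}$. Let $J$ be the set of those for which $\bar y_i$ is not a function of $\bar y_{i+1},\dots,\bar y_s$. For each $i\in I\cap J$, choose vectors $a_i,a'_i$ whose reduced words first differ at index $i$, and vectors $b_i,b'_i$ whose reduced words last differ at index $i$.

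Apply \eqref{eq:add} to $(a_i-a'_i)\cdot(b_j-b'_j)$ for $i,j\in I\cap J$. If $j<i$, every term vanishes. If $j=i$, exactly one term is nonzero. The matrix of these inner products is thus triangular with nonzero diagonal. Its rank is at most $d$, so $|I\cap J|\le d$ and
\begin{equation}\label{eq:IJ}
|I|+|J|\le s+d .
\end{equation}

\emph{Counting.} For $0\le j\le s$, let
\[
M_j=\sum_{i\in I,\ i\le j}\mu_i,\qquad N_j=\sum_{i\in J,\ i>j}\nu_i .
\]
The tuple $(\bar x_1,\dots,\bar x_j)$ is determined by its components in $I$, so it takes at most $p^{M_j}$ values. Likewise, $(\bar y_{j+1},\dots,\bar y_s)$ takes at most $p^{N_j}$ values. Lemma~\ref{lem:sub} gives $M_j+N_j\ge d$, and in particular $M_s\ge d$.

Put $\delta_i=\min(M_i,d)-\min(M_{i-1},d)$. These numbers are nonnegative and sum to $d$. They vanish outside $I$ and satisfy $\delta_i\le\mu_i$, so
\[
\sum_i\frac{\delta_i}{\mu_i}\le|I| .
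\]
Moreover, $\sum_{i\ge j}\delta_i=d-\min(M_{j-1},d)\le N_{j-1}$. Since the $\nu_i$ are nonincreasing, we can write $1/\nu_i=c_1+\dots+c_i$ with all $c_j\ge0$. Then
\[
\sum_i\frac{\delta_i}{\nu_i}=\sum_jc_j\sum_{i\ge j}\delta_i\le\sum_jc_jN_{j-1}=|J| .
\]
Finally, $1/\mu_i+1/\nu_i\ge4/h$. Adding the last two displays gives $|I|+|J|\ge4d/h$, and \eqref{eq:IJ} concludes the proof.
\end{proof}

This is part (ii) of Theorem~\ref{thm:main}. Equivalently, cost $2u-1$ requires height at least $p^{2/u}/9$. The two-sided scheme has $u=1+1/d$ and, for fixed $d$, height at most $(1+o(1))p^{2/u}$. Its height is therefore within a factor $9+o(1)$ of the least possible at its cost, among schemes of any group size that are valid for every inner dimension.

\subsection{Schemes valid for a bounded inner dimension}

If a scheme is valid only for a bounded number of groups, \eqref{eq:add} need not hold. The multimodular method is an example. We then rely on Lemma~\ref{lem:sub} alone, applied to a random set $S$. The idea is that if no single word affects $D_S$, then $a\bmod D_S$ is stored redundantly in $x_S(a)$, and $b\bmod D_S^\perp$ is stored redundantly in $y_{S^c}(b)$. We measure this redundancy with entropy.

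\begin{proposition}\label{prop:lower2}
If the scheme is valid for two groups, then $s/d\ge4/h-2$.
\end{proposition}

\begin{proof}
Let $a$ and $b$ be uniform in $\F_p^d$, and let $\Ent$ denote Shannon entropy in base $p$. Put $\phi(S)=\Ent(x_S(a))$ and $\psi(S)=\Ent(y_S(b))$. For any set function $\chi$, write
\[
\partial_i\chi(S)=\chi(S\cup\{i\})-\chi(S\setminus\{i\}),\qquad
R_\chi(S)=\chi(S)-\sum_{i\in S}\partial_i\chi(S).
\]
We have $0\le\partial_i\phi\le\mu_i$ and $0\le\partial_i\psi\le\nu_i$. Call $i$ \emph{pivotal} for $S$ if $D_{S\cup\{i\}}\ne D_{S\setminus\{i\}}$, and let $\Pi(S)$ be the set of pivotal indices.

\emph{Redundancy of a fixed set.} Let $Z$ be a function of $x_S$. The chain rule, together with the fact that conditioning does not increase entropy, gives
\[
\phi(S)-\Ent(Z)=\Ent(x_S\mid Z)\ge\sum_{i\in S}\Ent\big(x_i\mid x_{S\setminus\{i\}},Z\big).
\]
With $Z$ constant, this shows that $R_\phi\ge0$. In the same way, $R_\psi\ge0$.

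Now take $Z=a\bmod D_S$, which has entropy $d-\dim D_S$. If $i\in S$ is not pivotal, then $Z$ is a function of $x_{S\setminus\{i\}}$ by Lemma~\ref{lem:sub}, and the $i$th term equals $\partial_i\phi(S)$. If $i$ is pivotal, the term is nonnegative and hence at least $\partial_i\phi(S)-\mu_i$. Therefore
\begin{equation}\label{eq:Rx}
R_\phi(S)\ge d-\dim D_S-\sum_{i\in\Pi(S)\cap S}\mu_i .
\end{equation}
The same argument applies to $y_{S^c}$ and $Z=b\bmod D_S^\perp$. Indeed, if $i\in S^c$ is not pivotal, then $D_{S\cup\{i\}}=D_S$, so $Z$ is a function of $y_{S^c\setminus\{i\}}$. We obtain
\begin{equation}\label{eq:Ry}
R_\psi(S^c)\ge\dim D_S-\sum_{i\in\Pi(S)\setminus S}\nu_i .
\end{equation}

\emph{Averaging.} Let $S_\tau$ contain each index independently with probability $\tau$. For any $\chi$, the expectation $\E\chi(S_\tau)$ is a polynomial in $\tau$, and differentiating it gives
\begin{equation}\label{eq:russo}
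\frac{\mathrm d}{\mathrm d\tau}\E\chi(S_\tau)=\sum_i\E\,\partial_i\chi(S_\tau).
\end{equation}
Let $\Phi(\tau)=\E\phi(S_\tau)$. Since $\partial_i\phi(S_\tau)$ is independent of the event $i\in S_\tau$, equation \eqref{eq:russo} yields
\[
\E R_\phi(S_\tau)=\Phi-\tau\Phi'=-\tau^2(\Phi/\tau)' .
\]
We have $\Phi(0)=0$ and $\Phi'(0)=\sum_i\phi(\{i\})\le\sum_i\mu_i$. Also $\Phi(1)=d$, because the words determine $a$. Integrating, and arguing likewise for $\psi$, we get
\begin{equation}\label{eq:area}
\int_0^1\frac{\E R_\phi(S_\tau)}{\tau^2}\,\mathrm d\tau\le\sum_i\mu_i-d,\qquad
\int_0^1\frac{\E R_\psi(S_\tau^c)}{(1-\tau)^2}\,\mathrm d\tau\le\sum_i\nu_i-d .
\end{equation}
Next, apply \eqref{eq:russo} to $\chi(S)=d-\dim D_S$. Each $\partial_i\chi$ is a nonnegative integer, positive exactly when $i$ is pivotal. So $\pi(\tau)=\E|\Pi(S_\tau)|$ satisfies
\begin{equation}\label{eq:piv}
\int_0^1\pi(\tau)\,\mathrm d\tau\le d .
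\end{equation}

\emph{Conclusion.} Let $\kappa(\tau)=\max(\tau,1-\tau)$. Whether $i$ is pivotal for $S_\tau$ is independent of the event $i\in S_\tau$, and $\tau\mu_i+(1-\tau)\nu_i\le h\kappa(\tau)$. Adding \eqref{eq:Rx} and \eqref{eq:Ry} therefore gives
\[
\E R_\phi(S_\tau)+\E R_\psi(S_\tau^c)\ge d-h\,\kappa(\tau)\pi(\tau).
\]
Both numerators in \eqref{eq:area} are nonnegative, so both denominators may be replaced by $\kappa^2$. Using $\int_0^1\kappa^{-2}\,\mathrm d\tau=2$, the bound $\kappa\ge1/2$ and \eqref{eq:piv}, we find
\[
sh-2d\ \ge\ \int_0^1\frac{d-h\kappa\pi}{\kappa^2}\,\mathrm d\tau\ \ge\ 2d-2hd .
\]
Thus $(s+2d)h\ge4d$.
\end{proof}

This proves part (iii) and completes the proof of Theorem~\ref{thm:main}.

\section{Comparison with earlier work}\label{s:compare}

\subsection{Multiword, multimodular and emulation approaches}

Neglecting constant factors in the height, the $(u,v)$-product needs $1/u+1/v\le1/\theta$, and hence $uv\ge4\theta^2$ products. This exceeds $4\theta-1$ by $(2\theta-1)^2$, even before $u$ and $v$ are rounded to integers. For the multimodular method, the count given in~\cite{BGLM} is $\lceil4\theta+2\log k/\log H\rceil$. Theorem~\ref{thm:main} removes the rounding and the dependence on $k$, and asymptotically saves one more product.

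Karatsuba and Toom--Cook identities are used in recent work on precision emulation. Hayashi, Mukunoki, Hoshino and Katagiri~\cite{AWE} search for word weights and product identities suited to FP4 arithmetic. Mazumder, Calotoiu and Hoefler~\cite{MCH} optimize over modular ``forms'', which for a prime modulus are our entrywise linear schemes with words in a prescribed alphabet. Both works encode each coefficient separately, so their modular products at a prime are subject to Proposition~\ref{prop:entry}.

It is shown in \cite[Section III-F]{MCH} that a form needs at least $2N-1$ products, where $N$ is the least number of weighted words that represent every residue. Proposition~\ref{prop:entry} is a variant of this bound, and both go back to the classical argument for algebras without zero divisors~\cite{FZ}. That argument uses the single position at which $D_S$ drops from the whole space to zero. When $d>1$ the drop can be gradual, and this is the difficulty dealt with in Section~\ref{s:lower}.

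\subsection{Links with cryptography and coding theory}

Representing a vector modulo an integer by a slightly longer vector with slightly smaller entries is the idea behind the nearly square gadget matrices of Gentry and Halevi~\cite{GH}, who use it to compress homomorphic ciphertexts. The decomposition \eqref{eq:overlap} is of this kind.

Packing several values into one polynomial is due to Franklin and Yung~\cite{FY}. The residue identity in Proposition~\ref{prop:general} is a form of Reed--Solomon duality. It is used in secure distributed matrix multiplication, where an inner product of $d$ blocks, each side masked by $c$ random blocks, is computed by $d+2c$ workers~\cite{MLG,Mak}. A matching bound for linear schemes whose masks use MDS codes is in~\cite{MH}, and \eqref{eq:IJ} plays a similar role here. In those schemes, the extra coefficients provide secrecy and the shares are full-size field elements. We use the $c=e-d$ extra coefficients to make the shares small integers, which is what Lemma~\ref{lem:taylor} achieves for every prime.

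In Proposition~\ref{prop:lower2}, the quantity $R_\phi$ is Han's dual total correlation~\cite{Han}, and \eqref{eq:russo} is the Margulis--Russo formula~\cite{Rus}. Averaging entropies over subsets of each size is also the method of symmetrical multilevel diversity coding~\cite{RYH}. There, the data to be recovered depend only on the size of the subset. Here, the subspace $D_S$ depends on the subset itself, which accounts for the pivotal terms.

\section{Conclusion}\label{s:concl}

The number of words in a modular matrix product can be any rational $u\ge1$, at a cost of $2u-1$ exact products. For $p=H^\theta$ with $\theta\ge1/2$ bounded, the least cost of a scheme valid for every inner dimension is consequently $4\theta-1+o(1)$. In double precision, the explicit schemes of Table~\ref{tab:double} lower the flop count of the products by up to a factor $1.8$ for primes of 24 to 33 bits, while keeping blocks of at least 500 terms.

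Two questions remain. First, for a bounded inner dimension, our bounds leave a gap of one product. We do not know whether a nonadditive reconstruction can go below $4\theta-1$. Second, we have not implemented the algorithms. Benchmarks are needed to see how much of the saving remains once the encodings and the additional memory traffic are counted.

\end{document}
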